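# Prediction-Intervention Games with Finite Samples: Pessimism and a Graphical Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In a prediction-intervention game, a leader publishes a predictor and a follower responds by intervening in a structural causal model. Existing guarantees for the stable blanket concern the population predictor. A learned predictor has errors that the follower can exploit, including outside the training support. We show that no extrapolation assumption is needed against a follower who wants high predictions and has arbitrary unknown costs. It suffices that the data cover, mechanism by mechanism, the one intervention that the follower would choose if rewarded with the true response. For every graph, we construct a predictor that achieves this, with polynomial sample size in tabular models of bounded in-degree. We then determine the minimax rate for every graph, up to a logarithm. Against individual followers, the excess risk is of order $1/n$ if all intervention targets share the relevant information, and of order $1/\sqrt n$ otherwise. Against population followers who can influence the stable blanket, it is always of order $1/\sqrt n$.

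## 1 Introduction

Kühne, Schur and Peters (2026), henceforth KSP, introduced prediction-intervention games. A leader chooses a function $f$ to predict $Y$ from $X$, and a follower then changes the mechanisms of some covariates. KSP prove that the conditional mean of $Y$ given its stable blanket is at least as good as prediction from the causal parents, for two classes of followers. They also give conditions under which it is worst-case optimal.

A real leader has only an estimate of this function, and the follower optimizes against the estimate. KSP observe the resulting loss in simulations and leave its analysis open. They also note that interventions can leave the training support, where learning appears to require extrapolation. We address both issues.

**Example.** A university predicts graduation from preparatory courses. Some combinations of courses never occur in its records. If it overrates one of them, applicants move there, so it should underrate them all. This costs little when applicants choose all their courses at once.

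Now suppose that applicants choose one course, see an exam result, and then choose another. A small error about the first course can send them along a route on which a few end in an unrecorded combination. Their number is proportional to the small error, and each of them is badly mispredicted. The squared loss thus becomes linear in the estimation error.

**Related work.** The stable blanket is due to Pfister et al. (2021). Shavit et al. (2020) learn linear rules in a causal strategic model by repeated deployment. Rosenfeld and Rosenfeld (2024) treat a single deployment with uncertain costs, for linear classifiers and manipulations that do not affect the label. Closest in spirit are Attias et al. (2025) and Sharma and Sun (2025), who show that conservative classifiers do well when agents can make one improving move. In our setting, the analogous rule of never overpredicting can require exponentially many samples (Ex. 2).

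The idea that pessimism reduces coverage requirements to a single policy comes from offline reinforcement learning (Jin et al., 2021; Rashidinejad et al., 2021). Uehara and Sun (2022) use coverage of individual factors, and Yu et al. (2022) and Chen et al. (2023) include strategic agents. In these works, the penalty only guides the choice of a policy. Here it is part of the published prediction, so it counts towards the loss. Moreover, the intervention is chosen by a player whose costs and responses the leader has never observed.

**Contributions.** (i) We construct a pessimistic stable-blanket predictor and prove an oracle inequality for all graphs and all costs, on general state spaces (§3). (ii) We give a graphical condition under which the rate can be squared (§4.1). (iii) We prove that on every graph violating the condition, no learner improves on the slower rate (§4.2). Individual and population followers, which KSP connect at the population level, can therefore have different statistical rates.

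## 2 Prediction-intervention games with estimated mechanisms

**The game.** Let $\mathcal G$ be a known DAG over $(X_1,\dots,X_d,Y,E)$ that contains all edges the follower may use. The children $T$ of the source node $E$ are the *targets*, and $Y\notin T$. We omit $E$ from parent and ancestor sets and write $X_Y=Y$. Variables take values in standard Borel spaces, with $Y\in[0,1]$.

Each non-target $v$ has a fixed conditional density $p_v(x_v\mid x_{\mathrm{PA}(v)})$ with respect to a $\sigma$-finite measure $\mu_v$. An environment $e$ assigns to each target a measurable function of its parents and independent noise. It induces a law $\mathbb P_e$, and $\mathcal E$ denotes the set of all environments. Predictors are bounded measurable real functions, with risk $R_e(f)=\mathbb E_e[(Y-f(X))^2]$.

**The stable blanket.** A node is *forbidden* if it is a target that is a child of $Y$, or a descendant of such a target. Let $F$ consist of $Y$ and its non-forbidden children. Let $U$ consist of $F$ and its ancestors. Then $F$ contains no target, $U$ contains no forbidden node, and $\mathrm{SB}(Y)=(F\cup\mathrm{PA}(F))\setminus\{Y\}$.

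Within $U$, only the mechanisms of $F$ involve $Y$. Hence, in every environment, $\mathbb E_e[Y\mid X_{U\setminus\{Y\}}]$ equals the stable-blanket predictor

$$f^*(x)=\frac{\int y\prod_{v\in F}p_v(x_v\mid x_{\mathrm{PA}(v)})\,\mu_Y(dy)}{\int\prod_{v\in F}p_v(x_v\mid x_{\mathrm{PA}(v)})\,\mu_Y(dy)},\qquad x_Y=y.\tag{1}$$

Such ratios are set to zero on the null event that the denominator is $0$ or $\infty$. We study

$$\mathrm{Err}_e(f)=\mathbb E_e[(f(X)-f^*(X))^2].$$

This equals $R_e(f)-R_e(f^*)$ whenever $f$ uses only covariates in $U$. It is the regression-error term in KSP (Appx. F.3).

**Follower's objective.** The follower maximizes

$$V_e(f)=\mathbb E_e[f(X)]-c(e).$$

The cost $c:\mathcal E\to[0,\infty]$ is unknown to the leader and not identically infinite. Infinite costs mark unavailable interventions. Up to normalization, this is the non-adversarial class of KSP (Thm. 3(ii)). For a follower who wants low predictions, replace $Y$ by $1-Y$.

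A *population follower* has an arbitrary cost. An *individual follower* has $c(e)=\mathbb E_e[\kappa(X)]$ for some measurable $\kappa$ with values in $[0,\infty]$. We write

$$\gamma_f(e)=\sup_{e'}V_{e'}(f)-V_e(f),\qquad \delta(e)=\gamma_{f^*}(e).$$

The best responses to $f$ are $\mathcal E^*(f)=\{e:\gamma_f(e)=0\}$. We call $e$ *ideal* if $\delta(e)=0$. Since $\mathbb E_e[f^*]=\mathbb E_e[Y]$, an ideal response maximizes the true expected outcome minus its cost.

**Error bars.** Let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ be the squared Hellinger distance, and let $\mathrm{TV}$ be the total variation distance. An *error bar* at a non-target $v$ consists of a strictly positive conditional density $\hat p_v$ and a finite measurable function $b_v$ such that

$$h^2\big(p_v(\cdot\mid z),\hat p_v(\cdot\mid z)\big)\le b_v(z)\quad\text{for all parent values }z.$$

The value $b_v(z)=2$ is always valid and can be used wherever there are no data. Let $\hat f$ denote (1) with $\hat p_v$ in place of $p_v$, and put

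$$S_F=\sum_{v\in F}b_v(X_{\mathrm{PA}(v)}),\qquad S_U=\sum_{v\in U\setminus T}b_v(X_{\mathrm{PA}(v)}).$$

Throughout, $K$ denotes a universal constant that may change from line to line.

## 3 Strategies based on pessimism

### 3.1 Two natural strategies fail

**Example 1 (Plug-in prediction).** Consider $E\to X_1\to Y$ with binary variables and $X_1=0$ during training. Let $\mathbb P(Y=1\mid X_1=0)=1/4$, and let $Y=\theta\in\{0,1\}$ when $X_1=1$.

If $\theta=0$ and interventions are free, the training environment is ideal. Nevertheless, a predictor that fills in $1/2$ at the unseen value draws the follower there and has error $1/4$.

Against a follower who maximizes $R_e$, no method helps. Every $f$ has worst-case risk at least $1/4$ for one value of $\theta$, whereas $f^*$ has worst-case risk $3/16$.

**Example 2 (Pointwise lower bounds).** Let a binary $Y$ have $m$ binary children. In the null model, $Y\equiv1$ and the children are independent fair coins. In model $x\in\{0,1\}^m$, we have $(X,Y)=(x,0)$ with probability $1/(10n)$ and otherwise sample from the null model.

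The two laws of $n$ observations are within $1/10$ in total variation, and $f^*(x)\le10n2^{-m}$ in model $x$. Suppose that an estimator satisfies $f(x)\le f^*(x)$ with probability at least $9/10$, for each $x$ and each model. If $n\le2^m/20$, then under the null model $f(x)\le1/2$ with probability at least $4/5$. Its expected error is therefore at least $1/5$, even without interventions.

### 3.2 A pessimistic stable-blanket predictor

The follower cannot choose the noise of non-target variables. It is therefore enough to underpredict on average.

**Definition 3 (Pessimistic predictors).** A predictor $f$ is *pessimistic* if $\mathbb E_e|f-f^*|\le3\,\mathbb E_e[f^*-f]$ for all $e\in\mathcal E$.

We cannot simply subtract the error bars from $\hat f$, because the error bar of a child of $Y$ depends on the unobserved $Y$. The fitted posterior of $Y$ is itself unreliable when the error bars are large. We therefore evaluate each error bar under the posterior held *before* the corresponding child is seen.

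List $F$ as $v_1=Y,v_2,\dots,v_m$ along a topological order of $\mathcal G$. Put $g_0=0$ and

$$g_t=1\wedge\Big(\sum_{s\le t}b_{v_s}(x_{\mathrm{PA}(v_s)})\Big)^{1/2}.$$

Let $\alpha_1=g_1$, which does not involve $y$. For $t\ge2$, let

$$\alpha_t(x)=\frac{\int(g_t-g_{t-1})\prod_{s<t}\hat p_{v_s}\,d\mu_Y}{\int\prod_{s<t}\hat p_{v_s}\,d\mu_Y}.$$

Finally, define

$$\Gamma=\tfrac1{18}\wedge\sum_{t=1}^m\alpha_t,\qquad f^{\rm pes}=\hat f-1368\,\Gamma.\tag{2}$$

This predictor uses only $X_{\mathrm{SB}(Y)}$. It can be evaluated in one pass through $F$, without solving the follower's problem.

**Theorem 4 (Oracle inequality).** Given error bars at the nodes of $F$, the predictor $f=f^{\rm pes}$ is pessimistic. For every population follower and all $e,\hat e\in\mathcal E$,

$$\mathrm{Err}_{\hat e}(f)+\delta(\hat e)\le K\Big(\gamma_f(\hat e)+\delta(e)+\mathbb E_e\big[1\wedge\sqrt{S_F}\big]\Big).\tag{3}$$

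All proofs are collected in Appx. A. If $\hat e$ is a best response and $e$ is ideal, only the last term remains. The error in the environment that the follower actually chooses is thus controlled by the uncertainty in the ideal environment. The leader needs to know neither of them.

Let $r$ be the right-hand side of (3), and let $f_{\mathrm{PA}(Y)}=\mathbb E[Y\mid X_{\mathrm{PA}(Y)}]$. Since $R_{e'}(f^*)\le R_{e'}(f_{\mathrm{PA}(Y)})$ in every environment, we obtain a finite-sample form of KSP's Thm. 3(ii):

$$R_{\hat e}(f^{\rm pes})\le\sup_{\delta(e')\le r}R_{e'}(f^*)+r\le\sup_{\delta(e')\le r}R_{e'}(f_{\mathrm{PA}(Y)})+r.$$

The suprema range over the $r$-optimal responses to either population predictor.

## 4 Optimal rates and a graphical condition

### 4.1 A faster rate under common information

Let $O=\mathrm{PA}(T\cap U)\setminus T$. These are the non-target variables seen by targets that can influence $F$.

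**Definition 5 (Common information).** The graph has *common information* if

$$O\subseteq\mathrm{PA}(k)\quad\text{for every }k\in T.\tag{4}$$

The individual followers of KSP (§2.1) satisfy (4). The sequential followers of their Appx. C.1 need not. In their running example, $O=\{2\}$ and (4) holds. It fails if the edge $X_2\to X_4$ is removed, although $f^*$ does not use $X_4$.

Under (4), let $Q^{o,a}$ be the law of $X_U$ in the fitted model under $\mathrm{do}(X_{T\cap U}=a)$, conditional on $X_O=o$. Define

$$\Lambda(o,a)=\big(\mathbb E_{Q^{o,a}}[1\wedge S_U]\big)^{1/2},\qquad f^{\rm com}=\hat f-9\,\Lambda(X_O,X_{T\cap U}).$$

**Theorem 6 (Squared rate).** Assume (4), and let error bars be given at the nodes of $U\setminus T$. For $f=f^{\rm com}$, every individual follower and all $e,\hat e\in\mathcal E$,

$$\mathrm{Err}_{\hat e}(f)\le K\Big(\gamma_f(\hat e)+\delta(e)+\mathbb E_e[1\wedge S_U]\Big).$$

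### 4.2 The minimax rate for every graph

In the *tabular model*, $Y$ is binary and each covariate lies in $[0,q)$. The integer part of a variable is its *label*. The label of a non-target is drawn from an unknown table indexed by the labels of its parents. Its fractional part is independent noise with an arbitrary law. The leader observes $n$ i.i.d. draws from one arbitrary environment, with law $\mathbb P_0$. The number of relevant table entries is at most

$$D=\sum_{v\in U\setminus T}q^{|\mathrm{PA}(v)|+1}.$$

An environment $e$ is *$C$-covered* if, for every $v\in U\setminus T$ and every label vector $z$,

$$\mathbb P_e(\lfloor X_{\mathrm{PA}(v)}\rfloor=z)\le C\,\mathbb P_0(\lfloor X_{\mathrm{PA}(v)}\rfloor=z).$$

The minimax error is

$$\mathfrak R_n=\inf_{f_n}\ \sup\ \mathbb E\Big[\sup_{\hat e\in\mathcal E^*(f_n)}\mathrm{Err}_{\hat e}(f_n)\Big].$$

The infimum is over all learners, possibly randomized. The outer supremum is over tabular models, training environments and followers that have a $C$-covered ideal response. We write $\mathfrak R_n^{\rm ind}$ and $\mathfrak R_n^{\rm pop}$ for the two kinds of follower. Empty suprema are zero, and expectations are outer expectations where necessary.

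If $T\cap U=\varnothing$, the follower cannot change the law of $(X_{\mathrm{SB}(Y)},Y)$, and estimating $f^*$ is ordinary regression. The following theorem covers all other graphs.

**Theorem 7 (Dichotomy).** Let $T\cap U\ne\varnothing$, $q\ge8$ and $n\ge C\ge2^{|T|+1}$. Put

$$\underline r=2^{-|T|}\frac Cn,\qquad \overline r=\frac{CD\log((n+1)D)}n.$$

(i) If (4) holds, then $\ \underline r/K\le\mathfrak R_n^{\rm ind}\le K\,\overline r$.

(ii) If (4) fails, then $\ \sqrt{\underline r}/K\le\mathfrak R_n^{\rm ind}\le K\sqrt{\overline r}$.

(iii) In both cases, $\ \sqrt{\underline r}/K\le\mathfrak R_n^{\rm pop}\le K\sqrt{\overline r}$.

The upper bounds hold for all $n,C\ge1$ and $q\ge2$, and the learners attaining them do not use $C$.

For fixed $q$ and bounded in-degree, $D$ grows linearly in $d$, in contrast with Ex. 2. The lower bounds allow the leader to use every covariate and arbitrarily large penalties. The lower bound in (ii) uses one covariate with a continuous distribution.

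## 5 Discussion and future work

A follower's self-interest can take the place of extrapolation assumptions. The price is a square root in the rate, and for individual followers condition (4) says exactly when it can be avoided.

The results have several limitations. Thm. 7 is sharp in $n$ and $C$ up to a logarithm, but we do not show that the dependence on $D$ is optimal. Our constants are large. The leader must know the graph and whether the follower prefers high or low predictions. Our predictors can be negative, so the upper bounds do not cover leaders who must report probabilities. Finally, our benchmark is the stable-blanket predictor, which need not solve the game for a particular follower. Extending the dichotomy to hidden variables remains open.

## Appendix A: Proofs

### A.1 Two lemmas on distances

The second inequality below is Hellinger subadditivity (Jayram, 2009). The first is a variant of the bounds of Kabanov et al. (1986), and its martingale step is classical (see Burkholder, 1973). We include proofs of both.

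**Lemma 8.** Let $P$ and $Q$ be laws of a finite sequence, generated by kernels $P_t$ and $Q_t$. Suppose that $h_t^2:=h^2(P_t,Q_t)\le b_t$, where $b_t$ is a function of the past. With $S=\sum_tb_t$,

$$\mathrm{TV}(P,Q)\le9\,\mathbb E_Q[1\wedge\sqrt S],\qquad h^2(P,Q)\le16\,\mathbb E_Q[1\wedge S].$$

By symmetry, both bounds also hold with $\mathbb E_P$.

*Proof.* We work under $Q$. Let $\rho_t^2$ be the density of the absolutely continuous part of $P_t$ with respect to $Q_t$, with $\rho_t\ge0$. Put $L_t=\prod_{s\le t}\rho_s$, and let $L$ be its final value. Then

$$\mathrm{TV}=\mathbb E(1-L^2)_+,\qquad h^2=2(1-\mathbb EL).$$

Given the past, $1-\rho_t$ has mean $h_t^2/2$ and second moment at most $h_t^2$.

Let $\chi_t$ indicate that $b_1+\dots+b_t\le1$ and $L_s\le2$ for all $s<t$. This sequence is predictable and nonincreasing. Define the stopped quantities

$$L'=1+\sum_t\chi_t(L_t-L_{t-1}),\qquad S'=\sum_t\chi_tb_t\le1\wedge S.$$

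On $\{S\le1\}$, either $L'=L$ or $L'>2$. Write $L'-1=M-H$, where $H=\sum_t\chi_tL_{t-1}h_t^2/2\le S'$. Then $M$ is the final value of a martingale $M_t$ with conditional variances at most $4\chi_tb_t$.

Put $W_t=4\sum_{s\le t}\chi_sb_s$. This process is predictable and nondecreasing. With $0/0=0$,

$$\mathbb E\frac{M_t^2}{\sqrt{W_t}}-\mathbb E\frac{M_{t-1}^2}{\sqrt{W_{t-1}}}\le\mathbb E\frac{W_t-W_{t-1}}{\sqrt{W_t}}\le2\,\mathbb E\big[\sqrt{W_t}-\sqrt{W_{t-1}}\big].$$

Summing over $t$ and applying Cauchy–Schwarz gives $\mathbb E|M|\le\sqrt8\,\mathbb E\sqrt{S'}$. Moreover,

$$(1-L^2)_+\le\mathbf 1\{S>1\}+2|L'-1|.$$

The first claim follows because $1+2\sqrt8+2<9$.

For the second claim, use $x\le2(x-1)^2$ for $x\ge2$ to obtain

$$L'-L\le2\cdot\mathbf 1\{S>1\}+2(L'-1)^2.$$

Since $L_t^2$ is a supermartingale, $\mathbb E[L'^2]\le1$. Thus $\mathbb E(L'-1)^2\le2-2\mathbb EL'=2\mathbb EH$, and

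$$h^2/2=\mathbb EH+\mathbb E[L'-L]\le5\,\mathbb EH+2Q(S>1)\le7\,\mathbb E[1\wedge S].\qquad\square$$

**Lemma 9.** Let $P\ll Q$ be laws of a pair $(Z,Z')$. Then

$$\mathbb E_P\,\mathrm{TV}\big(P(\cdot\mid Z),Q(\cdot\mid Z)\big)\le2\,\mathrm{TV}(P,Q),\qquad \mathbb E_P\,h^2\big(P(\cdot\mid Z),Q(\cdot\mid Z)\big)\le4h^2(P,Q).$$

If $Z'\in[0,1]$, the two conditional means of $Z'$ differ by at most $2\,\mathrm{TV}(P,Q)$ in $L^1(P)$ and by at most $2h(P,Q)$ in $L^2(P)$.

*Proof.* Let $Q'$ combine the marginal $P_Z$ with the conditional $Q(\cdot\mid Z)$. The left-hand sides equal $\mathrm{TV}(P,Q')$ and $h^2(P,Q')$. In either metric, the distance from $Q'$ to $Q$ equals that from $P_Z$ to $Q_Z$, which is at most that from $P$ to $Q$. The triangle inequality gives both bounds. For the last claim, means of $[0,1]$-valued variables differ by at most $\mathrm{TV}\le h$. $\square$

### A.2 Proof of Thm. 4

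Fix an environment, and let $P$ be its law of $X_U$. Let $Q$ be obtained by replacing $p_v$ with $\hat p_v$ for $v\in F$, keeping all other mechanisms. Then $P\ll Q$. The conditional means of $Y$ given the covariates are $f^*$ under $P$ and $\hat f$ under $Q$.

Among the mechanisms in $U$ that precede $v_t$, only those of $v_1,\dots,v_{t-1}$ involve $Y$. Whatever the environment, we therefore have

$$\alpha_t=\mathbb E_Q[g_t-g_{t-1}\mid\text{covariates in }U\text{ preceding }v_t].\tag{5}$$

Put $\eta=1/18$, $A_t=\sum_{s\le t}\alpha_s$ and

$$g'=\sum_t(g_t-g_{t-1})\mathbf 1\{A_t\le\eta\}.$$

Each $A_t$ is a function of the covariates preceding $v_t$, so (5) gives

$$\mathbb E_Qg'=\mathbb E_Q\sum_t\alpha_t\mathbf 1\{A_t\le\eta\}\le\mathbb E_Q\Gamma.\tag{6}$$

*Step 1: the penalty has comparable means under $P$ and $Q$.* Let $P'$ use $p_{v_t}$ at node $v_t$ if $A_t\le\eta$, and $\hat p_{v_t}$ otherwise. The processes $P$ and $P'$ can be coupled to agree until $A_t$ first exceeds $\eta$. If that happens, $\Gamma=\eta$ in both. Hence $\mathbb E_{P'}\Gamma=\mathbb E_P\Gamma$.

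Apply Lem. 8 to $P'$ and $Q$ with the bounds $b_{v_t}\mathbf 1\{A_t\le\eta\}$. The indices with $A_t\le\eta$ form an initial segment, so $\mathrm{TV}(P',Q)\le9\,\mathbb E_Qg'$. By (6) and $0\le\Gamma\le\eta$,

$$|\mathbb E_P\Gamma-\mathbb E_Q\Gamma|\le9\eta\,\mathbb E_Q\Gamma=\tfrac12\mathbb E_Q\Gamma.\tag{7}$$

*Step 2: pessimism.* Since $g_m\le g'+\Gamma/\eta$, (6) gives $\mathbb E_Qg_m\le19\,\mathbb E_Q\Gamma$. By Lem. 9, Lem. 8 and (7),

$$\mathbb E_P|\hat f-f^*|\le2\,\mathrm{TV}(P,Q)\le18\,\mathbb E_Qg_m\le684\,\mathbb E_P\Gamma.$$

For $f=f^{\rm pes}$, it follows that

$$\mathbb E_P[f^*-f]\ge684\,\mathbb E_P\Gamma,\qquad \mathbb E_P|f-f^*|\le3\cdot684\,\mathbb E_P\Gamma.\tag{8}$$

Thus $f$ is pessimistic.

*Step 3: the size of the penalty.* By (7), (5) and the $\mathbb E_P$ form of Lem. 8,

$$\mathbb E_P\Gamma\le\tfrac32\mathbb E_QA_m=\tfrac32\mathbb E_Qg_m\le\tfrac32\big(\mathbb E_Pg_m+\mathrm{TV}(P,Q)\big)\le15\,\mathbb E_P\big[1\wedge\sqrt{S_F}\big].\tag{9}$$

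*Step 4: the follower's choice.* We may assume that $e$ and $\hat e$ have finite costs. The inequality $V_{\hat e}(f)\ge V_e(f)-\gamma_f(\hat e)$ rearranges to

$$\delta(\hat e)+\mathbb E_{\hat e}[f^*-f]\le\gamma_f(\hat e)+\delta(e)+\mathbb E_e[f^*-f].$$

By (8) and (9), the last term is at most $K\,\mathbb E_e[1\wedge\sqrt{S_F}]$. Finally, $|f-f^*|\le77$, so pessimism gives $\mathrm{Err}_{\hat e}(f)\le231\,\mathbb E_{\hat e}[f^*-f]$. This proves (3). $\square$

### A.3 Proof of Thm. 6

Fixing the noise of the targets represents any environment as a mixture of deterministic ones. For an individual follower, each term in the claim is an average over this mixture. We may therefore take $e$ and $\hat e$ to be deterministic and of finite cost.

Let $B$ consist of $O$ and its ancestors. By (4) and acyclicity, $B$ contains no target, so its law $P_B$ is the same in all environments. Also $Y\notin O$, since $U$ has no forbidden node.

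The parents of $T\cap U$ lie in $O\cup(T\cap U)$. Thus $X_{T\cap U}$ is a function $a_e(X_O)$ under $e$. The law of $X_U$ given $X_O=o$ is then $P^{o,a_e(o)}$, where $P^{o,a}$ is defined like $Q^{o,a}$ but with the true mechanisms.

*Step 1: conditional errors.* Let $Q_B$ be the fitted law of $X_B$, and put

$$\zeta(o)=h\big(P_B(\cdot\mid o),Q_B(\cdot\mid o)\big),\qquad \Lambda'(o,a)^2=\mathbb E_{P^{o,a}}[1\wedge S_U].$$

By Lems. 9 and 8, $\mathbb E\zeta^2\le64\,\mathbb E_e[1\wedge S_U]$.

We can pass from $P^{o,a}$ to $Q^{o,a}$ by changing the law of $X_B$ and the remaining mechanisms, in either order. The triangle inequality and Lem. 8 give

$$h(P^{o,a},Q^{o,a})\le\zeta+4\min(\Lambda,\Lambda').$$

The triangle inequality in $L^2$ gives $\Lambda\le\Lambda'+h(P^{o,a},Q^{o,a})\le\zeta+5\Lambda'$.

By the factorization behind (1), $f^*$ and $\hat f$ are the conditional means of $Y$ under $P^{o,a}$ and $Q^{o,a}$. Lem. 9 therefore bounds their distance in $L^2(P^{o,a})$ by $2\zeta+8\Lambda$. Writing $M(o,a)=\mathbb E_{P^{o,a}}[f-f^*]$, we obtain

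$$M\le2\zeta-\Lambda,\qquad \|f-f^*\|_{L^2(P^{o,a})}\le2\zeta+17\Lambda.\tag{10}$$

*Step 2: the follower optimizes separately for each $o$.* Define

$$r_1(o)=\big(\mathbb E_e[f-\kappa\mid o]-\mathbb E_{\hat e}[f-\kappa\mid o]\big)_+,$$

$$r_2(o)=\big(\mathbb E_{\hat e}[f^*-\kappa\mid o]-\mathbb E_e[f^*-\kappa\mid o]\big)_+.$$

Every target sees $X_O$. Hence there is an environment that follows $e$ where $r_1>0$ and $\hat e$ elsewhere. Its utility under $f$ is $V_{\hat e}(f)+\mathbb Er_1$, so $\mathbb Er_1\le\gamma_f(\hat e)$. In the same way, $\mathbb Er_2\le\delta(e)$. Adding the two differences cancels the costs and gives

$$M(o,a_e(o))-M(o,a_{\hat e}(o))\le r_1(o)+r_2(o).$$

*Step 3: conclusion.* Combining the last display with (10), $\Lambda\le\zeta+5\Lambda'$ and $\Lambda\le1$ yields

$$\Lambda(o,a_{\hat e}(o))\le21\zeta(o)+85\Lambda'(o,a_e(o))+\min\{1,r_1(o)+r_2(o)\}.$$

Insert this into the second bound of (10), square, and integrate over $o$. The claim follows from $\min\{1,r\}^2\le r$, the bound on $\mathbb E\zeta^2$, and $\mathbb E[\Lambda'(X_O,a_e(X_O))^2]=\mathbb E_e[1\wedge S_U]$. $\square$

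### A.4 Proof of the upper bounds in Thm. 7

Put $\ell=\log((n+1)D)\ge1$. Consider a table row $\theta$ whose parent labels occur $N$ times in the sample. Given all parent labels, the corresponding $N$ child labels are i.i.d. from $\theta$. For $N\ge1$, their empirical law $\bar\theta$ satisfies

$$\mathbb P\big(\mathrm{KL}(\bar\theta\,\|\,\theta)>x\big)\le(N+1)^qe^{-Nx}$$

(Cover and Thomas, 2006, Thm. 11.2.1). Take $x=2q\ell/N$. By a union bound, $h^2(\bar\theta,\theta)\le\mathrm{KL}(\bar\theta\,\|\,\theta)\le2q\ell/N$ for all observed rows, with probability at least $1-1/n$.

Define $\hat p_v$ by adding one to the count of each possible label. This moves $\bar\theta$ by at most $q/(N+q)$ in total variation. Since $h^2\le2\,\mathrm{TV}$, the functions

$$b_v(z)=\frac{12q\ell}{N_{v,z}+1}$$

are error bars on this event, including at rows with $N_{v,z}=0$. Here $\mu_v$ is the counting measure times the law of the fractional part. Both predictors depend only on labels, so that law need not be known.

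A binomial count with parameters $(n,\pi)$ satisfies $\mathbb E[1/(N+1)]\le1/((n+1)\pi)$. For a $C$-covered ideal response $e^*$, summing over rows gives

$$\mathbb E\big[\mathbb E_{e^*}S_U\big]\le12\,\overline r.$$

Thm. 6 with $e=e^*$ proves the upper bound in (i). Thm. 4 and Jensen's inequality prove those in (ii) and (iii). Both predictors are bounded by universal constants, so the exceptional event contributes at most $K/n$. $\square$

### A.5 Proof of the lower bounds in Thm. 7

We prove (ii), and then obtain (i) and (iii) from the same construction. Fix a learner $f_n$, and let $\rho$ be its worst-case expected error.

*Step 1: the models.* Since (4) fails, there are a target $i\in U$, a non-target parent $w$ of $i$, and a target $k$ with $w\notin\mathrm{PA}(k)$. Here $k\ne i$, and $w\ne Y$ because $i$ is not forbidden. Take a directed path from $i$ to $F$, ending at its first node $v$ in $F$. The path may pass through $k$.

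The *signal* of a variable is its label modulo 4. Let $a$ be the signal of the predecessor of $v$, and write $Z=X_v$. The non-target mechanisms are as follows.

- $X_w=W$ is uniform on $[0,1)$.
- Each non-target interior node of the path equals the signal of its predecessor.
- If $v=Y$, then $Z\sim\mathrm{Ber}(\theta_a)$. Otherwise $Y\sim\mathrm{Ber}(1/2)$ and $Z\sim\mathrm{Ber}(\theta_a+(2Y-1)/4)$.
- All remaining non-target covariates are zero.

Put $\lambda=2^{|T|+1}/C\le1$ and $\varepsilon=1/(32\sqrt{n\lambda})\le1/32$. For $s,t\in\{-1,1\}$, let

$$\theta_0=\tfrac12+s\varepsilon,\qquad\theta_1=\theta_3=\tfrac12,\qquad\theta_2=\tfrac12+\tfrac t8.$$

In all environments below, $X_k$ equals its signal plus $4u$ for a *bit* $u\in\{0,1\}$. Every other target equals its signal, and targets off the path have signal 0. We say that the system is *in state* $(a,u)$ if these conditions hold and all targets on the path have signal $a$.

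During training, the bit and the signals of the targets on the path are drawn independently. They are uniform on $\{0,1\}$, except that the last target on the path has signals $0,1,3$ with probabilities $\lambda/2,\lambda/2,1-\lambda$. Each state with $a\in\{0,1\}$ then has probability at least $1/C$. The label of $W$ is constant, so any environment that selects such a state as a function of $W$ is $C$-covered.

The law $\mathbf P_s$ of the sample does not depend on $t$. All Bernoulli parameters of $Z$ lie in $[1/8,7/8]$, which gives

$$\mathrm{KL}(\mathbf P_+\|\mathbf P_-)\le n\cdot\frac\lambda2\cdot\frac{(2\varepsilon)^2}{7/64}\le\frac{19}{1024}.$$

By Pinsker's inequality, $\mathrm{TV}(\mathbf P_+,\mathbf P_-)\le1/10$.

*Step 2: errors in a fixed state.* In state $(a,u)$, we have $Z\sim\mathrm{Ber}(\theta_a)$, and $X$ is a function of $(W,Z)$. If $v=Y$, then $f^*=\theta_a$. Otherwise,

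$$f^*=\frac12+\frac1{8\theta_a}\ \text{ for }Z=1,\qquad f^*=\frac12-\frac1{8(1-\theta_a)}\ \text{ for }Z=0.$$

In both cases, $1/4\le|\partial f^*/\partial\theta_a|\le1$ on $[3/8,5/8]$.

Let $M_{au}$ and $N_{au}$ be the mean and the $L^2$ norm of $f_n-f^*$ in state $(a,u)$. Each value of $Z$ has probability at least $3/8$. Hence the norms $N,N'$ computed for two values of $\theta_a$ at distance $\tau$ satisfy

$$N^2+N'^2\ge\tfrac34\cdot\tfrac12(\tau/4)^2=3\tau^2/128.\tag{11}$$

A follower with zero cost in state $(a,u)$ and infinite cost elsewhere always chooses that state. Therefore

$$\mathbf E_s[N_{au}^2]\le\rho\qquad\text{for }a,u\in\{0,1\}.\tag{12}$$

*Step 3: the learner favors one of two covered states.* If $\rho>1/16000$, there is nothing to prove. Otherwise, let $\mathcal A$ be the event that the four norms in (12), computed for $s=+1$, are at most $1/20$. By Markov's inequality, $\mathbf P_+(\mathcal A)\ge9/10$. On $\mathcal A$, these norms are at most 1 for either value of $s$.

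Let $G_s=M_{11}-M_{00}$, computed for the parameter $s$. We claim that $|G_+-G_-|\ge\varepsilon/2$ on $\mathcal A$.

If $v=Y$, the difference is $2\varepsilon$. Otherwise, $f^*$ has mean $1/2$ for both values of $s$. The difference is then $2\varepsilon|\phi(1)-\phi(0)|$, where $\phi(z)$ is the average of $f_n$ over $W$ in state $(0,0)$ with $Z=z$. On $\mathcal A$, each $\phi(z)$ is within $\sqrt{8/3}/20<1/8$ of the corresponding value of $f^*$ for $s=+1$. Those two values differ by at least $1/2$, which proves the claim.

Consequently,

$$\sum_s\mathbf P_s\big(\mathcal A,\ |G_s|\ge\varepsilon/4\big)\ge\tfrac9{10}-\tfrac1{10}.$$

We can thus fix $s$ and a sign such that $\mathcal A\cap\{\pm G_s\ge\varepsilon/4\}$ has probability at least $1/5$. We treat the positive sign. For the negative sign, exchange 0 and 1 in both the signal and the bit in what follows.

By (11) with $\tau=1/4$, we have $N_{21}\ge2^{-6}$ for at least one value of $t$. The sample law does not depend on $t$. We can therefore fix $t$ such that $\mathcal A\cap\{G_s\ge\varepsilon/4,\ N_{21}\ge2^{-6}\}$ has probability at least $1/10$. For some integer $j\ge0$, the event

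$$\mathcal B=\mathcal A\cap\{G_s\ge\varepsilon/4,\ \ 2^{j-6}\le N_{21}<2^{j-5}\}$$

then has probability at least $2^{-j}/20$.

*Step 4: the follower.* Put $p=2^{-j}\varepsilon/32$. For an integer $L\ge1$, let $I$ be the set of $x\in[0,1)$ for which the fractional part of $Lx$ is less than $p$. For every bounded measurable $\varphi$,

$$\int_I\varphi\ \longrightarrow\ p\int_0^1\varphi\qquad(L\to\infty).\tag{13}$$

This is immediate for continuous $\varphi$ and extends by approximation in $L^1$.

The follower is allowed the following states.

| | $W\notin I$ | $W\in I$ |
|---|---|---|
| $e_1$ | $(0,0)$ | $(1,0)$ |
| $e_2$ | $(1,1)$ | $(2,1)$ |

Let $\kappa=f^*+\mathbf 1\{a=2\}$ in these four cases, and $\kappa=\infty$ otherwise. This cost does not depend on the sample. Each row defines an environment, because $i$ sees $W$ and the bit is constant. For every $e$ of finite cost,

$$V_e(f)=\mathbb E_e[f-f^*]-\mathbb P_e(a=2).$$

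In particular, $e_1$ is ideal and $C$-covered.

Consider a deterministic environment of finite cost. All parents of $i$ other than $w$ are almost surely constant. This includes $k$ if it is a parent of $i$, since then neither $Y$ nor a node of the path is a parent of $k$. Thus $a$ is a function of $W$.

Because $k$ does not see $W$, its bit is a function of $(a,Y,Z)$. The bit is therefore independent of $W$ given $a$. But signal 1 requires bit 0 on $I$ and bit 1 outside $I$, so it cannot have positive probability in both regions. The environment must thus be of at least one of two types:

1. $a=0$ almost everywhere outside $I$;
2. $a=2$ almost everywhere on $I$.

*Step 5: the best response.* Let $\Delta_{au}(x)$ be the mean of $f_n-f^*$ in state $(a,u)$ given $W=x$. Under $f_n$, the utility of $e_2$ exceeds that of every environment of type 1 by at least

$$\int_{I^c}(\Delta_{11}-\Delta_{00})-\int_I\big(|\Delta_{10}|+|\Delta_{21}|+1\big).$$

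By (13), on $\mathcal B$ this converges to a limit of at least

$$(1-p)\frac\varepsilon4-p(2+N_{21})\ge\frac\varepsilon8-\frac{3\varepsilon}{32}>0.$$

There is an optimal environment among those of type 2. Indeed, if $k$ has a parent on the path other than $v$, it can use $u=\mathbf 1\{a\ge1\}$. It is then optimal to choose the larger of $\Delta_{00}$ and $\Delta_{11}$ at each point outside $I$. Otherwise, $u$ is a function of $(Y,Z)$, whose support does not depend on $a$. In that case $u=1$ almost surely, and only $e_2$ is possible.

Randomized environments are mixtures of deterministic ones. Hence, on $\mathcal B$ and for all sufficiently large $L$, a best response exists, and every best response is in state $(2,1)$ on $I$. By (13), the limit inferior of its error is at least $pN_{21}^2\ge2^{j-17}\varepsilon$. Fatou's lemma gives

$$\rho\ge\frac{2^{-j}}{20}\cdot2^{j-17}\varepsilon\ge\sqrt{\underline r}/K.$$

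This proves (ii).

*Step 6: parts (i) and (iii).* Take any target $i\in U$, and repeat Steps 1 and 2 without $w$, $k$ and the bit. By (11) with $\tau=2\varepsilon$ and by (12),

$$2\rho\ge\big(1-\mathrm{TV}(\mathbf P_+,\mathbf P_-)\big)\cdot\frac{3\varepsilon^2}{32}\ge\underline r/K.$$

This proves (i).

For (iii), let $W$ be the private noise of $i$, so that $f_n$ does not depend on it. Define $e_1$ and $e_2$ by the signals in the table. Give them the costs $c(e)=\mathbb E_e[f^*]+\mathbb P_e(a=2)$, and give every other environment infinite cost. This is a population follower whose ideal response $e_1$ is $C$-covered. Step 3 is unchanged, and the comparison in Step 5 shows that $e_2$ is the best response on $\mathcal B$. The same bound on $\rho$ follows. $\square$
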